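# LOWER BOUNDS AND EXTREMAL RANDOM WALKS FOR THE CONTINUITY CORRECTION IN OPTIMAL STOPPING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chernoff's continuity correction $\rho$ for optimal stopping boundaries depends on the increments of the approximating random walk. This paper asks how small it can be when the increments have mean 0, variance 1, and a finite third absolute moment. We show that the corrections at an upper and a lower boundary have product greater than $1/6$, and that this constant is best possible. Among symmetric increments, $\rho$ has a unique minimizer. It has a density, and its correction lies between $4/9$ and $0.4642$, below the Bernoulli value $1/2$. Some asymmetric increments with zero third moment do better still, but none goes below $\sqrt2-1$. For two-point increments, $\rho$ has a strict local maximum, with a square-root cusp, at every rational success probability.

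*Keywords:* Optimal stopping; continuity correction; ladder height; Wiener–Hopf factorization; extremal distribution

2020 Mathematics Subject Classification: Primary 60G50; Secondary 60G40; 60E15

## 1. Introduction

Chernoff [2] found that the optimal stopping boundary of a normal random walk with time step $\delta$ is displaced from the Brownian boundary by a multiple of $\sqrt\delta$. Chernoff and Petkau [3] treated two-point increments, and Hogan [9] identified the multiple for a general walk $S_n=X_1+\dots+X_n$, whose increments are independent copies of a standardized variable $X$, as

$$\rho=\frac{\mathrm E S_{\tau_+}^2}{2\,\mathrm E S_{\tau_+}},\qquad \tau_+=\inf\{n:S_n>0\}.\tag{1.1}$$

These results were proved for one special payoff. Lai *et al.* [10, Theorem 3.1] extended them to general payoffs for increments with

$$\mathrm EX=\mathrm EX^3=0,\qquad \mathrm EX^2=1,\qquad \mathrm Ee^{a|X|}<\infty\ \text{ for some }a>0.\tag{1.2}$$

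Under regularity conditions on the payoff and on the Brownian boundary $b(t)$, they showed that a suitably initialized backward induction produces the boundary

$$b_\delta(t)=b(t)-\rho\sqrt\delta+o(\sqrt\delta).\tag{1.3}$$

The same constant appears in corrected diffusion approximations [13], in the pricing of discrete barrier options [1], and in the expected maximum of a symmetric walk [5].

When (1.3) is used to compute $b(t)$, we are free to choose the walk. It is then natural to ask *how small the correction can be made, and by which walk*. The value of $\rho$ is about $0.5826$ for normal increments and $0.5161$ for uniform increments, and it is $1/2$ for symmetric Bernoulli increments; see [5]. This suggests that the Bernoulli walk is the best choice, which turns out to be false. Skewed increments can make $\rho$ arbitrarily small, but they then enlarge the correction $\rho_-$ for a lower boundary, defined by (1.1) with $-X$ in place of $X$. So we also ask how small $\rho_+:=\rho$ and $\rho_-$ can be simultaneously.

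Earlier inequalities go mainly in the other direction. Lorden's inequality [11] bounds the mean overshoot of every level by $2\rho$, and Mogul'skii [12] bounded $\rho$ above by a multiple of $\mathrm E|X|^3$. The classical formula for the product of the mean ladder heights (see (2.3), below) gives $\rho_+\rho_-\ge1/8$. We know of no better lower bound for this product, and of no earlier study of the minimizing increments.

Section 2 collects two representations of $\rho_\pm$. In Section 3 we prove, for standardized increments with a finite third absolute moment, the sharp inequality

$$\rho_+\rho_->\tfrac16 .$$

In Section 4 we show that $\rho$ has a unique minimizer among symmetric increments in this class, characterize it by a variational inequality, and describe its form. We also show that the infimum of $\rho$ under (1.2) is strictly smaller than the symmetric minimum. We bound both of these numbers but do not find their exact values. Section 5 returns to the two-point walks of [3] and shows that every lattice walk in this family is a strict local *maximizer* of $\rho$ within the family.

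## 2. Representations of the correction

Unless another variance is specified, we assume throughout that

$$\mathrm EX=0,\qquad \mathrm EX^2=1,\qquad \mathrm E|X|^3<\infty,\tag{2.1}$$

and write $\varphi(t)=\mathrm Ee^{itX}$. Let $A$ and $B$ be independent, with $A$ distributed as $S_{\tau_+}$ and $B$ as $-S_\sigma$, where $\sigma=\inf\{n\ge1:S_n\le0\}$. Both have finite second moments [4]. Conditioned to be positive, $B$ has the law of the strict descending ladder height. Thus, with $\alpha=\mathrm EA$ and $\beta=\mathrm EB$,

$$\rho_+=\frac{\mathrm EA^2}{2\alpha},\qquad \rho_-=\frac{\mathrm EB^2}{2\beta}.$$

The Wiener–Hopf factorization [7, Chapters XII and XVIII] states that $1-\varphi(t)=(1-\mathrm Ee^{itA})(1-\mathrm Ee^{-itB})$. Writing $\mathcal L$ for the law of a random variable, this is equivalent to

$$\mathcal L(X)+\mathcal L(A-B)=\mathcal L(A)+\mathcal L(-B).\tag{2.2}$$

### 2.1. Moment identities

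Identities of the following kind are classical consequences of (2.2). Let $x^\pm=\max(\pm x,0)$.

**Lemma 2.1.** *Let $\eta=2\int_0^\infty \mathrm E(A-t)^+\,\mathrm E(B-t)^+\,dt$. Then*

$$\alpha\beta=\tfrac12,\qquad \rho_\pm=\tfrac13\mathrm E(X^\pm)^3+\eta.\tag{2.3}$$

*In particular, $\rho_+-\rho_-=\mathrm EX^3/3$ and $\rho_++\rho_-\ge \mathrm E|X|^3/3$.*

*Proof.* Let $f\in C^2$ be convex with $f(0)=f'(0)=0$. Then

$$\mathrm Ef(X)=\mathrm E\int_0^A\!\!\int_0^B f''(u-v)\,dv\,du.$$

Indeed, the double integral equals $f(A)+f(-B)-f(A-B)$, so the identity follows from (2.2) when $f$ has linear growth. The general case follows by truncating $f''$ and using monotone convergence.

Taking $f(x)=x^2$ gives $2\alpha\beta=1$. Taking $f(x)=(x^-)^3$ and using $(v-u)^+=v-\min(u,v)$ gives

$$\mathrm E(X^-)^3=3\alpha\,\mathrm EB^2-3\eta=3\rho_--3\eta.$$

The function $(x^+)^3$ is handled in the same way. ∎

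### 2.2. A Fourier representation

Put $\psi(t)=2(1-\varphi(t))/t^2$. Formula (2.5), below, is known in various forms; see [5], [9], and [13]. Since we need it with no smoothness or nonlattice condition, we give a proof in Appendix A.

**Lemma 2.2.** *If $H\ge0$, $\mathrm EH>0$, and $\mathrm EH^2<\infty$, then*

$$\frac{\mathrm EH^2}{2\,\mathrm EH}=-\frac2\pi\int_0^\infty\log\left|\frac{1-\mathrm Ee^{itH}}{t\,\mathrm EH}\right|\frac{dt}{t^2}.\tag{2.4}$$

*Consequently,*

$$\frac{\rho_++\rho_-}{2}=-\frac1\pi\int_0^\infty\log|\psi(t)|\,\frac{dt}{t^2}.\tag{2.5}$$

*Moreover, if $1-\varphi(t)=|1-\mathrm Ee^{itH}|^2$ for some such $H$, then $\rho=\mathrm EH^2/(2\,\mathrm EH)$.*

## 3. A sharp inequality for the upper and lower corrections

**Theorem 3.1.** *Assume (2.1) and let $\gamma=\mathrm EX^3$.*

(a) *We have $\rho_+\rho_->1/6$, and $1/6$ cannot be replaced by a larger constant.*

(b) *We have $\rho_+>(\gamma+\sqrt{\gamma^2+6})/6$.*

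(c) *If $\gamma=0$, then $\rho\ge\sqrt2-1$.*

**Remark 3.1.** To see that (a) is sharp, let $n$ be a positive integer, and let $X$ equal $1/\sqrt n$ with probability $n/(n+1)$ and $-\sqrt n$ otherwise. The walk moves upwards one lattice point at a time, so $A=1/\sqrt n$. Since $\gamma=(1-n)/\sqrt n$, Lemma 2.1 gives

$$\rho_+=\frac1{2\sqrt n},\qquad \rho_-=\frac{2n+1}{6\sqrt n},\qquad \rho_+\rho_-=\frac16+\frac1{12n}.$$

The ratio of the two sides of (b) also tends to 1 along this sequence.

**Remark 3.2.** By (c), no walk satisfying (1.2) removes the $\sqrt\delta$ term from (1.3). Replacing the Bernoulli walk by another such walk reduces this term by less than 18%. Section 4 shows that a reduction of 7% is achieved by a walk with four possible steps.

### 3.1. Two bounds from the ladder heights

Define $s,c,m>0$ by

$$s^2=\mathrm E(X^+)^2,\qquad c^2=\mathrm E(X^-)^2=1-s^2,\qquad m=\mathrm EX^+=\mathrm EX^-.$$

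The Cauchy–Schwarz inequality gives $m^2/s^2\le \mathrm P(X>0)$ and $m^2/c^2\le\mathrm P(X<0)$. Adding these, we obtain

$$m\le sc.\tag{3.1}$$

**Lemma 3.1.** *We have*

$$\rho_+\ge\frac{s}{1+c}+\frac{(\alpha-s)^2}{2\alpha},\tag{3.2}$$

$$\rho_-\ge\frac{c^3}{3s}+\frac\alpha2-\frac{\alpha^3}3.\tag{3.3}$$

*Proof.* By (2.2), $\mathcal L(X)\le\mathcal L(A)$ as measures on $(0,\infty)$. By thinning $A$ we can therefore construct $Y\in\{0,A\}$ with the same law as $X^+$. Then $\operatorname{cov}(A,Y)=s^2-\alpha m$, and $\operatorname{var}Y=s^2-m^2>0$ by (3.1). The Cauchy–Schwarz inequality yields

$$\mathrm EA^2\ge\alpha^2+\frac{(s^2-\alpha m)^2}{s^2-m^2}=\frac{s^2(\alpha-s)^2}{s^2-m^2}+\frac{2\alpha s^2}{s+m}\ge(\alpha-s)^2+\frac{2\alpha s}{1+c}.$$

Dividing by $2\alpha$ proves (3.2).

Next, $\mathrm E(X^-)^3\ge c^4/m\ge c^3/s$. By Jensen's inequality and $\alpha\beta=1/2$,

$$\eta\ge2\int_0^\alpha(\alpha-t)(\beta-t)\,dt=\frac\alpha2-\frac{\alpha^3}3.$$

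Hence (3.3) follows from (2.3). ∎

### 3.2. Proof of Theorem 3.1

Applying (3.2) to both $X$ and $-X$ gives

$$\rho_+\ge u:=\frac{s}{1+c},\qquad \rho_-\ge\frac c{1+s}.\tag{3.4}$$

One of these two lower bounds is at least $\sqrt2-1$, according as $s\ge c$ or $c\ge s$. Since $\rho_+=\rho_-$ when $\gamma=0$, this proves (c). Part (b) follows from (a) and $\rho_-=\rho_+-\gamma/3$. In view of Remark 3.1, it remains to prove the inequality in (a).

Replacing $X$ by $-X$ if necessary, assume that $s\le c$, and suppose that $\rho_+\rho_-\le1/6$. By (3.4) and $s^2+c^2=1$,

$$\frac16\ge\frac{sc}{(1+s)(1+c)}=\frac{s+c-1}{s+c+1}.$$

Thus $s+c\le7/5$, which forces $s\le3/5$ and $c\ge4/5$. Then $\rho_-\ge1/2$ by (3.4), and so $\rho_+\le1/3$. Since $\alpha^2\le\mathrm EA^2=2\alpha\rho_+$, we have altogether

$$s\le\tfrac35,\qquad c\ge\tfrac45,\qquad u\le\rho_+\le\tfrac13,\qquad \alpha\le\tfrac23.\tag{3.5}$$

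Let $\kappa=1-2s^2>0$ and $h(x)=x/2-x^3/3$. We use the identity

$$\frac{c^3}{3s}+h(s)=\frac1{6u}+\frac{uc\kappa}6,$$

in which both sides, multiplied by $6s$, equal $1+c^2+2c^3-2c^4$. With this identity, (3.3) becomes

$$\rho_--\frac1{6\rho_+}\ge\frac{uc\kappa}6+\{h(\alpha)-h(s)\}+\frac{\rho_+-u}{6u\rho_+}.\tag{3.6}$$

We show that the right-hand side is positive, which contradicts $\rho_+\rho_-\le1/6$.

If $\alpha\ge s$, this is immediate from (3.5), because $h$ is increasing on $[0,2/3]$.

Suppose instead that $\varepsilon=s-\alpha>0$. Then

$$h(\alpha)-h(s)\ge-\frac{\kappa\varepsilon}2-s\varepsilon^2.$$

By (3.2) and (3.5),

$$\frac{\rho_+-u}{6u\rho_+}\ge\frac{\varepsilon^2}{4\alpha u}\ge\frac{\varepsilon^2}{4su}.$$

Also $4s^2u\le12/25$, so that $1/(4su)-s\ge13/(100su)$. The right-hand side of (3.6) is therefore at least

$$\frac{uc\kappa}6-\frac{\kappa\varepsilon}2+\frac{13\varepsilon^2}{100su}\ \ge\ u\kappa\left(\frac c6-\frac{25s\kappa}{52}\right),$$

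where we have minimized over $\varepsilon$. Finally, $s\kappa=s-2s^3\le2/(3\sqrt6)<0.273$. Hence $25s\kappa/52<0.132<2/15\le c/6$, as required. ∎

## 4. The best symmetric random walk

Let $\mathcal S$ be the class of symmetric distributions satisfying (2.1), and write $\rho(F)$ for the correction when $X$ has distribution $F$. For $F\in\mathcal S$ with characteristic function $\varphi$, define

$$K_F(x)=\frac1\pi\int_0^\infty\left\{\frac{1-\cos tx}{1-\varphi(t)}-x^2\right\}\frac{dt}{t^2}.\tag{4.1}$$

We check in Section 4.2 that this is well defined, with values in $(-\infty,\infty]$.

**Theorem 4.1.** (a) *The minimum $\rho_*$ of $\rho$ over $\mathcal S$ is attained by exactly one distribution $F_*$.*

(b) *A distribution $F\in\mathcal S$ equals $F_*$ if and only if*

$$K_F(x)\le\tfrac12\rho(F)(1-x^2)\quad\text{for all }x.\tag{4.2}$$

*In that case equality holds on the support of $F$.*

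(c) *The distribution $F_*$ has a square-integrable density that vanishes outside $\{a_1\le|x|\le a_2\}$ for some $0<a_1<a_2<\infty$.*

(d) *We have $4/9<\rho_*<0.4642$.*

(e) *The infimum $\rho_0$ of $\rho$ over all distributions satisfying (1.2) obeys $\sqrt2-1\le\rho_0<\rho_*$.*

**Remark 4.1.** By (c), $F_*$ satisfies (1.2), and no lattice walk is optimal in $\mathcal S$. By (e), no symmetric walk is optimal under (1.2), although both (1.2) and the value of $\rho$ under (1.2) are invariant when $X$ is replaced by $-X$. We have no closed form for $F_*$, $\rho_*$, or $\rho_0$.

### 4.1. A mean deviation bound and two examples

**Lemma 4.1.** *For $F\in\mathcal S$,*

$$\rho\ge\frac{2+3(\sqrt2-\mathrm E|X|)^2}{4\sqrt2}.$$

*Equality holds for the density $|x|/2$ on $[-\sqrt2,\sqrt2]$, which has $\rho=\sqrt2/3$.*

*Proof.* Let $\lambda=\mathrm P(B>0)$. By symmetry, $B$ conditioned to be positive has the law of $A$. Let $H$ equal $A$ with probability $\sqrt\lambda$ and 0 otherwise, and let $H'$ be an independent copy of $H$. Then $1-\varphi(t)=|1-\mathrm Ee^{itH}|^2$, so (2.2) holds with $(H,H')$ in place of $(A,B)$. It follows that

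$$\mathrm EH=\frac1{\sqrt2},\qquad \rho=\frac{1/2+\operatorname{var}H}{\sqrt2},\qquad \mathrm E|H-H'|=\sqrt2-\mathrm E|X|.$$

Now use the mean difference inequality $(\mathrm E|H-H'|)^2\le\frac43\operatorname{var}H$ of [8]. This is the Cauchy–Schwarz inequality applied to $\mathrm E|H-H'|=2\int_0^1(2v-1)\{q(v)-\mathrm EH\}\,dv$, where $q$ is the quantile function of $H$. It proves the bound.

If $H$ is uniform on $[0,\sqrt2]$, then $\mathcal L(H)+\mathcal L(-H')-\mathcal L(H-H')$ has the stated density. Lemma 2.2 gives $\rho=\sqrt2/3$, and $\mathrm E|X|=2\sqrt2/3$, so equality holds. ∎

For the second example, let $X$ be uniform on $\{\pm2,\pm3\}$, with variance $13/2$. Define $g_0,g_1,g_2$ by

$$g_0+g_2=\frac{\sqrt{13}+1}4,\qquad g_1=\frac{\sqrt{13}-1}4,\qquad g_0-g_2=\Big(\frac{\sqrt{13}-1}8\Big)^{1/2}.$$

Then $1>g_0>g_1>g_2>0$, so there is a random variable $H$ on $\{0,1,2,3\}$ with $\mathrm P(H>j)=g_j$. With $z=e^{it}$,

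$$|g_0+g_1z+g_2z^2|^2=\tfrac54+\tfrac34(z+z^{-1})+\tfrac14(z^2+z^{-2})=\frac{1-\varphi(t)}{|1-z|^2}.$$

Hence $1-\varphi(t)=|1-\mathrm Ee^{itH}|^2$. By Lemma 2.2, the standardized walk has

$$\rho=\sqrt{\frac2{13}}\left\{\frac32-\Big(\frac{\sqrt{13}-1}{26}\Big)^{1/2}\right\}=0.46418\ldots.\tag{4.3}$$

### 4.2. A variational inequality

Let $\omega(v)=2(1-\cos v)/v^2$, so that $\max(0,1-v^2/12)\le\omega(v)\le1$. For $F\in\mathcal S$ we have $\psi(t)=\mathrm E[X^2\omega(tX)]\in[0,1]$, and $\psi>0$ outside a countable set. The integrand in (4.1) is

$$\frac{x^2}{t^2}\left\{\frac{\omega(tx)}{\psi(t)}-1\right\}\ge-\frac{x^2\{1-\omega(tx)\}}{t^2},\tag{4.4}$$

and the right-hand side integrates to a finite multiple of $|x|^3$. Thus $K_F$ is well defined. Tonelli's theorem also shows that, for every symmetric distribution $G$ with a finite third absolute moment, characteristic function $\varphi_G$, and variance $v_G$,

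$$\int K_F\,dG=\frac1\pi\int_0^\infty\left\{\frac{1-\varphi_G(t)}{1-\varphi(t)}-v_G\right\}\frac{dt}{t^2}.\tag{4.5}$$

The next lemma is proved in Appendix A.

**Lemma 4.2.** *If $F$ minimizes $\rho$ over $\mathcal S$, then (4.2) holds, $K_F$ is continuous, and $K_F(x)/x^2\to-\infty$ as $|x|\to\infty$.*

### 4.3. Proof of Theorem 4.1

(a) By Lemma 2.1, $\mathrm E|X|^3\le6\rho$ on $\mathcal S$. A minimizing sequence therefore has bounded third absolute moments, and a subsequence converges weakly to a member of $\mathcal S$. This limit is a minimizer, by (2.5) and Fatou's lemma. Since $\psi$ is linear in $F$ and $-\log$ is strictly convex, two minimizers have the same $\psi$ almost everywhere, and so coincide.

(b) Necessity is part of Lemma 4.2. Conversely, suppose that (4.2) holds, and let $G\in\mathcal S$. By (2.5), (4.5), and $\log y\le y-1$,

$$\rho(G)-\rho(F)\ge-\int K_F\,dG\ge0,$$

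so $F=F_*$. The function

$$D(x)=\tfrac12\rho_*(1-x^2)-K_{F_*}(x)$$

is continuous and nonnegative, and $\int D\,dF_*=0$ by (4.5). Hence $D$ vanishes on the support of $F_*$.

(c) We have $D(0)=\rho_*/2>0$, and $D(x)>0$ for large $|x|$ by Lemma 4.2. This proves the assertion about the support.

To obtain the density, let $X$ have distribution $F_*$ and let $0<\varepsilon<\min(a_1,1)$. Take $G$ to be the law of $X\pm\varepsilon$, with an independent fair sign. By (4.2) and (4.5),

$$\int_0^\infty\left\{(1-\cos\varepsilon t)\frac{\varphi(t)}{1-\varphi(t)}-\varepsilon^2\right\}\frac{dt}{t^2}\le0.$$

Write $\varphi/(1-\varphi)=\varphi+\varphi^2/(1-\varphi)$. The first term contributes

$$\int_0^\infty(1-\cos\varepsilon t)\varphi(t)\frac{dt}{t^2}=\frac\pi2\,\mathrm E(\varepsilon-|X|)^+=0.$$

For $t\le1$, the second term satisfies

$$(1-\cos\varepsilon t)\frac{\varphi^2(t)}{1-\varphi(t)}\ge\varepsilon^2\omega(\varepsilon t)\varphi^2(t)\ge\varepsilon^2(1-2t^2).$$

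It follows that

$$\int_1^\infty\frac{1-\cos\varepsilon t}{\varepsilon^2t^2}\,\frac{\varphi^2(t)}{1-\varphi(t)}\,dt\le3.$$

Let $\varepsilon\to0$. Since $1-\varphi\le2$, Fatou's lemma shows that $\varphi$ is square integrable. By Plancherel's theorem, $F_*$ has a square-integrable density.

(d) Lemma 4.1 and $\mathrm E|X|\le1$ give $\rho_*\ge(11\sqrt2-12)/8=0.44454\ldots>4/9$. The upper bound is (4.3).

(e) The lower bound is Theorem 3.1(c). Because $F_*$ has a density, the bounded odd functions form an infinite-dimensional space modulo $F_*$-null sets. We can thus choose an odd function $w$, not zero $F_*$-almost everywhere, with $|w|\le1$ and

$$\int xw\,dF_*=\int x^3w\,dF_*=0.$$

The distribution $dG=(1+w)\,dF_*$ has bounded support and satisfies (1.2). The real part of $\varphi_G$ is the characteristic function $\varphi_*$ of $F_*$, and its imaginary part is not identically zero. Hence $|1-\varphi_G|\ge1-\varphi_*$, with strict inequality on an interval. Since $\rho_+=\rho_-$ for $G$, (2.5) yields $\rho(G)<\rho_*$. ∎

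## 5. Two-point increments

For $0<p<1$ and $q=1-p$, let $X=(\xi-p)/\sqrt{pq}$, where $\mathrm P(\xi=1)=p$ and $\mathrm P(\xi=0)=q$. Denote the correction (1.1) by $\rho(p)$. The walk stays on a lattice through the origin exactly when $p$ is rational. With $\{x\}$ the fractional part of $x$, let

$$Q(x)=\{x\}^2-\{x\}+\tfrac16,\qquad W(p)=\sum_{n=1}^\infty n^{-3/2}Q(np).$$

**Theorem 5.1.** *The function*

$$\rho(p)-\frac{W(p)}{2\sqrt{2\pi}\,p(1-p)}$$

*is locally Lipschitz on $(0,1)$. If $r/k\in(0,1)$ is in lowest terms, then, as $\varepsilon\to0$ from either side,*

$$\rho\Big(\frac rk+\varepsilon\Big)=\rho\Big(\frac rk\Big)-\frac{\zeta(3/2)\sqrt k}{\sqrt2\,\pi^{3/2}\,r(k-r)}\,|\varepsilon|^{1/2}+o(|\varepsilon|^{1/2}),\tag{5.1}$$

*where $\zeta$ is the Riemann zeta function. In particular, $\rho(p)$ is continuous, has a strict local maximum at every rational $p$, and is monotone on no interval.*

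**Remark 5.1.** At the symmetric Bernoulli walk, (5.1) reads $\rho(\frac12+\varepsilon)=\frac12-(0.469\ldots+o(1))|\varepsilon|^{1/2}$. A slight bias in either direction thus reduces both $\rho_+$ and $\rho_-$. The closest earlier result that we know is Elton's [6] term of order $n^{-1/4}$ in the stopping boundary for $S_n/n$ with a fair coin. Its coefficient involves $\zeta(-1/2)=-\zeta(3/2)/(4\pi)$.

The proof uses the following lemma, which is established in Appendix A. Let $e_n(p)=\sqrt{2\pi/n}\;\mathrm ES_n^+$, and let $\rho_N$ be the correction for normal increments.

**Lemma 5.1.** (a) *On every compact subinterval of $(0,1)$, the function $1-e_n(p)-Q(np)/(2npq)$ and its Lipschitz constant are $O(1/n)$.*

(b) *We have $\frac12(\rho_++\rho_-)=\rho_N+\sum_{n\ge1}(2\pi n)^{-1/2}\{1-e_n(p)\}$.*

*Proof of Theorem 5.1.* By Lemma 2.1, $\rho(p)=\frac12(\rho_++\rho_-)+(q-p)/(6\sqrt{pq})$. The first assertion now follows from Lemma 5.1 and $\sum n^{-3/2}<\infty$.

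To prove (5.1), let $\pm$ be the sign of $\varepsilon$ and put

$$f_j(y)=y^{-3/2}\left\{Q\Big(\frac{jr}k\pm y\Big)-Q\Big(\frac{jr}k\Big)\right\},\qquad j=1,\dots,k.$$

Each $f_j$ is continuous on $(0,\infty)$ and is bounded in absolute value by the decreasing integrable function $\min(y^{-1/2},y^{-3/2})$. Its Riemann sums therefore converge, and

$$\frac{W(r/k+\varepsilon)-W(r/k)}{|\varepsilon|^{1/2}}=\sum_{j=1}^k\ \sum_{n\equiv j\ (\mathrm{mod}\ k)}|\varepsilon|f_j(n|\varepsilon|)\ \longrightarrow\ \frac1k\sum_{j=1}^k\int_0^\infty f_j(y)\,dy.$$

The function $Q$ is even, and $\sum_{j=1}^kQ(y+jr/k)=Q(ky)/k$ because $r$ and $k$ are coprime. The limit is thus

$$k^{-3/2}\int_0^\infty y^{-3/2}\{Q(y)-\tfrac16\}\,dy=-\frac{k^{-3/2}}{\pi^2}\sum_{l=1}^\infty\frac1{l^2}\int_0^\infty\frac{1-\cos2\pi ly}{y^{3/2}}\,dy=-\frac{2\zeta(3/2)}{\pi k^{3/2}},$$

since the last integral equals $2\pi\sqrt l$. Multiplying by $k^2/\{2\sqrt{2\pi}\,r(k-r)\}$ gives (5.1). ∎

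## Appendix A

*Proof of Lemma 2.2.* Let $\chi(z)=\mathrm Ee^{izH}$ for $\operatorname{Im}z\ge0$. For $0<\theta<1$, the function $\log|1-\theta\chi|$ is bounded and harmonic in the upper half-plane and continuous up to the real line. Hence, for $y>0$,

$$\log(1-\theta\chi(iy))=\frac1\pi\int_{-\infty}^\infty\frac{y\log|1-\theta\chi(t)|}{t^2+y^2}\,dt.\tag{A.1}$$

Since $|1-\theta\chi|\le2$ and $\chi(iy)<1$, Fatou's lemma shows that $\log|1-\chi(t)|$ is integrable against the Poisson kernel. Moreover, $|1-\theta\chi|\ge|1-\chi|/2$. By dominated convergence, (A.1) also holds for $\theta=1$.

Let $g(z)=(\chi(z)-1)/(iz\,\mathrm EH)$. This is the characteristic function of the density $\mathrm P(H>x)/\mathrm EH$ on $(0,\infty)$, whose mean is $\mathrm EH^2/(2\,\mathrm EH)$. The Poisson integral of $\log|t|$ at $iy$ is $\log y$, so

$$\frac{\log g(iy)}y=\frac1\pi\int_{-\infty}^\infty\frac{\log|g(t)|}{t^2+y^2}\,dt.$$

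As $|g|\le1$, letting $y\downarrow0$ gives (2.4) by monotone convergence.

Adding (2.4) for $A$ and for $B$, and using the factorization and $\alpha\beta=1/2$, we obtain (2.5). Finally, if $1-\varphi(t)=|1-\mathrm Ee^{itH}|^2$, then $X$ is symmetric, and letting $t\to0$ shows that $(\mathrm EH)^2=1/2$. Thus $\psi=|g|^2$, and the right-hand sides of (2.4) and (2.5) agree. ∎

*Proof of Lemma 4.2.* Inequality (4.2) is trivial at $x=0$. For $x\ne0$ and $0<\theta<1$, mix $F$, with weight $1-\theta$, with the uniform distribution on $\{\pm x\}$. The mixture has variance $v=1-\theta+\theta x^2$, and its correction (1.1) is at least $\rho_*\sqrt v$ by scaling.

For the mixture, the function $2(1-\varphi)/(vt^2)$ equals $(1-\theta')\psi(t)+\theta'\omega(tx)$, where $\theta'=\theta x^2/v$ and $\psi$ corresponds to $F$. The rescaled form of (2.5) therefore gives

$$\frac1\pi\int_0^\infty\frac1{\theta'}\log\left[1+\theta'\Big\{\frac{\omega(tx)}{\psi(t)}-1\Big\}\right]\frac{dt}{t^2}\le\frac{\rho_*(1-\sqrt v)}{\theta'}.$$

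The integral converges absolutely for each $\theta$, and its integrand increases as $\theta\downarrow0$. Monotone convergence yields $K_F(x)/x^2\le\rho_*(1-x^2)/(2x^2)$, which is (4.2).

We next establish two integrability properties. By (4.2) and (4.4),

$$\sup_{0\le x\le1}\int_1^\infty\frac{1-\cos tx}{t^2(1-\varphi(t))}\,dt<\infty.$$

Integrate over $x\in[0,1]$. Since $1-(\sin t)/t$ is bounded away from 0 for $t\ge1$,

$$\int_1^\infty\frac{dt}{t^2(1-\varphi(t))}<\infty.\tag{A.2}$$

If $\varphi(t_0)=1$ for some $t_0>0$, then $1-\varphi$ vanishes at least quadratically at every multiple of $t_0$, contradicting (A.2). So $\psi$ is bounded away from 0 on $(0,1]$. Together with $1-\psi\le-\log\psi$ and (2.5), this gives

$$\int_0^1\Big\{\frac1{\psi(t)}-1\Big\}\frac{dt}{t^2}<\infty.\tag{A.3}$$

Now write

$$\pi K_F(x)=x^2\int_0^1\Big\{\frac{\omega(tx)}{\psi(t)}-1\Big\}\frac{dt}{t^2}+\int_1^\infty\frac{1-\cos tx}{t^2(1-\varphi(t))}\,dt-x^2.$$

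The expression in braces lies between $-t^2x^2/12$ and $1/\psi(t)-1$. Hence $K_F$ is continuous, by (A.2), (A.3), and dominated convergence. As $|x|\to\infty$, the second integral stays bounded. The integrand of the first tends to $-t^{-2}$ and has an integrable upper bound by (A.3), so the first integral tends to $-\infty$ by Fatou's lemma. ∎

*Proof of Lemma 5.1.* (a) Let $j=\lfloor np\rfloor$. De Moivre's formula for the mean absolute deviation of the binomial distribution gives

$$e_n(p)=\sqrt{2\pi n}\binom{n-1}{j}p^{j+1/2}q^{n-j-1/2}.$$

The function $e_n$ is continuous, and between consecutive multiples of $1/n$,

$$\frac{e_n'(p)}{e_n(p)}=\frac{1/2-\{np\}}{pq}.\tag{A.4}$$

At $p=j/n$ we have $e_n(p)=\sqrt{2\pi npq}\binom nj p^jq^{n-j}$, which is $1+O(1/n)$ by Stirling's formula, uniformly on compact subintervals of $(0,1)$. By (A.4), the same estimate holds between these points. Therefore $-e_n'(p)=(\{np\}-1/2)/(pq)+O(1/n)$. The derivative of $Q(np)/(2npq)$ has the same form, which proves (a).

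(b) Let $\varphi_0(t)=e^{-t^2/2}$. Recall that

$$\frac1\pi\int_0^\infty(1-\operatorname{Re}\varphi^n(t))\frac{dt}{t^2}=\tfrac12\mathrm E|S_n|=\mathrm ES_n^+,$$

and that this equals $\sqrt{n/(2\pi)}$ for normal increments. For $0<\theta<1$, expanding the logarithms gives

$$-\frac1\pi\int_0^\infty\log\frac{|1-\theta\varphi(t)|}{1-\theta\varphi_0(t)}\,\frac{dt}{t^2}=\sum_{n=1}^\infty\theta^n\,\frac{1-e_n(p)}{\sqrt{2\pi n}}.$$

Let $\theta\uparrow1$. By (a), the series converges absolutely at $\theta=1$.

For the integral, note that near $t=0$ the real part of $\varphi-\varphi_0$ is $O(t^4)$ and its imaginary part is $O(t^3)$, while $1-\theta\varphi_0\ge1-\varphi_0\sim t^2/2$. The logarithm is thus $O(t^2)$ there, uniformly in $\theta$. Away from 0, the bounds $|1-\varphi|/2\le|1-\theta\varphi|\le2$ and (2.5) provide an integrable majorant. The left-hand side therefore tends to $\frac12(\rho_++\rho_-)-\rho_N$, by (2.5). ∎
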